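\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\dmin}{\Delta_{\min}}
\newcommand{\dmax}{\Delta_{\max}}

\begin{document}

\title{Limits on reducing the product trellis for ISI channels with
Gauss Markov noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For inter-symbol interference (ISI) channels with data dependent
Gauss-Markov noise, flowgraph bounds on the bit error rate (BER) of an
$M$-state Viterbi detector are computed on a product trellis with $M^2$
states. Kumar, Ramamoorthy and Salapaka, who studied such bounds for
noise with a fixed autoregressive filter, asked whether this trellis can
be made smaller.

We find the exact exponent of the possible reduction for binary channels
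with a fixed filter, when the whitened signal has fixed memory
$\nu\ge3$ and takes distinct values on distinct bit patterns. Almost all
linear signals have this property. Let $\gamma$ be one plus the capacity
of the $(0,\nu-2)$ run-length constraint. For every table of noise
variances, a diagram with $M^{\gamma+o(1)}$ nodes reproduces the high SNR
Bhattacharyya exponent of the product trellis to any fixed accuracy. For
some tables, every deterministic diagram obtained by merging or pruning
states needs $M^{\gamma-o(1)}$ nodes just to come within a fixed number
of decibels of the true BER exponent. Under the Strong Exponential Time
Hypothesis, no algorithm attains such accuracy in time
$O(M^{\gamma-\delta})$ for any $\delta>0$. Time $M^{\gamma+o(1)}$
suffices for any fixed accuracy when the ratio of the variances is
$M^{o(1)}$. The hard tables use two variances, whose ratio is at most
$(\log_2M)^4$. As $\nu$ grows, $\gamma$ tends to $2$.
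\end{abstract}

\section{Introduction}

In magnetic recording and probe storage, the readback noise is
correlated in time and its strength depends on the stored bits. These
systems operate at error rates too low to simulate conveniently, so a
detector is usually assessed through an analytical bound. The cost of
evaluating the bound then limits the amount of channel memory that the
analysis can take into account.

Forney \cite{forney} analyzed maximum likelihood (ML) sequence detection
for linear ISI in white Gaussian noise. Kavcic and Moura \cite{kavcic}
extended the Viterbi detector to data dependent Gauss-Markov noise.
Kumar, Ramamoorthy and Salapaka \cite{krs} (see also \cite{krs13})
observed that a Chernoff bound on the pairwise error probability (PEP)
factors along the trellis when the autoregressive filter is fixed. They
summed the resulting products on Biglieri's pairwise state diagram
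\cite{biglieri}, also called the product trellis. Their paper closes by
asking whether properties of the channel can be used to shrink it.

For a linear channel with white noise, the PEP depends only on the
difference of the two bit sequences, and an error state diagram is
enough. For trellis codes, reductions based on symmetry or on equivalence
of states are given by Zehavi and Wolf \cite{zehavi} and by Shi and Wesel
\cite{shi}. An arbitrary table of noise variances has no such symmetry.
This alone does not show that $M^2$ states are needed, since a bound may
discard information and still be accurate at high SNR.

The closest lower bounds that we know concern finite automata. Under the
Strong Exponential Time Hypothesis (SETH), essentially quadratic time is
needed to decide whether two automata accept a common word \cite{wehar},
or whether one automaton has two accepting paths with the same label
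\cite{drabik}. Those proofs design the graph of the automaton to suit the
reduction. In our problem the graph is a shift register and the signal is
prescribed. Only the noise variances can be chosen, and the answer turns
out to be less than quadratic.

\noindent\underline{\it Main Contributions:} Fix a whitened signal of
memory $\nu\ge3$ with distinct levels. Let the noise variance be an
arbitrary function of the last $I+1$ bits, and let $M=2^I$. Put
\[
\gamma=1+C(0,\nu-2),
\]
where $C(0,k)$ is the capacity of binary sequences with at most $k$
consecutive zeros. We prove the following.
\begin{itemize}
\item A diagram with $M^{\gamma+o(1)}$ nodes gives a BER bound whose
exponent is within any fixed factor $1+\epsilon$ of the Bhattacharyya
exponent of the product trellis. If the variance ratio is $M^{o(1)}$, the
true BER exponent can be computed to the same accuracy in time
$M^{\gamma+o(1)}$ (Theorem~\ref{th:upper}).
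\item For every such signal, there are variance tables for which no
deterministic merging or pruning of the product trellis with
$O(M^{\gamma-\delta})$ nodes comes within a constant factor of the true
exponent (Theorem~\ref{th:size}). This result is unconditional.
\item Under SETH, no algorithm approximates the true exponent within a
constant factor in time $O(M^{\gamma-\delta})$ (Theorem~\ref{th:time}).
\end{itemize}
Here $\delta>0$ is arbitrary. Thus, for variance ratios $M^{o(1)}$ and
under SETH, an accuracy of $0.01$~dB and an accuracy of $100$~dB cost the
same power of $M$.

Section~\ref{sec:model} sets up the channel and its error exponent.
Section~\ref{sec:upper} constructs the reduced diagram, and
Section~\ref{sec:lower} proves the two lower bounds.
Section~\ref{sec:examples} gives numerical values and applies the results
to the full class of \cite{krs}. Section~\ref{sec:conclusions} lists open
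questions.

\section{Channel model and error events}\label{sec:model}

We write $a_i^j$ for $(a_i,\dots,a_j)$, $[i,j]$ for an interval of
integers, and $\oplus$ for bitwise addition modulo $2$.

\subsection{Channel Model}

The bits $a_k$ are independent and uniform on $\{0,1\}$, and
\begin{align*}
z_k&=c\,y(a_{k-J}^k)+n_k,\\
n_k&=\bar b^{T}n_{k-L}^{k-1}+\sigma(a_{k-I}^k)\,w_k .
\end{align*}
The $w_k$ are independent standard Gaussian variables, the filter
$\bar b$ does not depend on the data, and the gain $c$ sets the SNR. This
is the model of \cite{krs}, with the signal memory $J$ recorded separately
from $I$. Let $\nu=J+L$ and assume $I\ge\nu\ge2$. Given the initial
conditions, the whitening filter is invertible, and its output is
\[
z_k-\bar b^{T}z_{k-L}^{k-1}=c\,m(a_{k-\nu}^k)+\sigma(a_{k-I}^k)\,w_k
\]
for a function $m:\{0,1\}^{\nu+1}\to\mathbb R$. The Viterbi detector
therefore needs the $M=2^I$ states $S_k=a_{k-I+1}^k$. The state count in
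\cite{krs} is larger by the constant factor $2^L$.

Throughout, \emph{$m$ is fixed and one-to-one}. We denote the smallest
and largest distances between two of its values by $\dmin>0$ and $\dmax$.
For a linear signal, the assumption says that no nontrivial combination
of the whitened taps with coefficients $0,\pm1$ vanishes. Each such
combination is a nonzero polynomial in $\bar b$ and the taps of $y$. The
assumption therefore holds for almost all choices of these parameters.

The variable part of the channel is the \emph{variance table}, which
lists $\sigma^2$ on the $2M$ \emph{windows} of $I+1$ bits. Its entries lie
in $[1,R]$. In statements about running time, they are rational numbers of
$I^{O(1)}$ bits stored in random access memory. Implicit constants may
depend on $m$ and on the required accuracy, but not on $I$ or the table.

Each block of data is preceded and followed by $I$ known bits. We let
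$P_b$ be the upper limit, as the block length grows, of the BER of the ML
sequence detector.

\subsection{Error Exponent of the Viterbi Detector}

Let $a$ and $\hat a$ agree at negative times and differ at time $0$. The
usual error event lasts until they have agreed $I$ times in a row. Its
high SNR behavior is governed by a shorter object. Let $T$ be the time at
which they first complete $\nu$ consecutive agreements after time $0$. We
call $e=(a_{-I}^T,\hat a_{-I}^T)$ a \emph{simple event}. Put
\begin{gather*}
\Delta_k=m(a_{k-\nu}^k)-m(\hat a_{k-\nu}^k),\\
s_k=\sigma^2(a_{k-I}^k),\qquad \hat s_k=\sigma^2(\hat a_{k-I}^k).
\end{gather*}
Then $|\Delta_k|\ge\dmin$ for $k\in[0,T]$. If the sequences go on
agreeing, then $\Delta_k=0$ for $k>T$. For $0<\rho<1$, define
\[
g_\rho(k)=\frac{\Delta_k^2}
{2\left(\frac{s_k}{1-\rho}+\frac{\hat s_k}{\rho}\right)} .
\]
The Chernoff bound on the PEP, derived in the Appendix, gives
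\begin{equation}\label{eq:pep}
P(\hat a\,|\,a)\le\exp\Big(-c^2\sum_k g_\rho(k)\Big).
\end{equation}
With $\beta=\dmin^2/(8R)$, we have, whenever $\Delta_k\ne0$,
\begin{equation}\label{eq:g}
\beta\le g_{1/2}(k)=\frac{\Delta_k^2}{4(s_k+\hat s_k)},
\qquad g_\rho(k)\le2g_{1/2}(k).
\end{equation}

Let $G_\rho(e)=\sum_{k=0}^Tg_\rho(k)$ and $G(e)=\sup_\rho G_\rho(e)$. We
use the same notation for an initial part of $e$. Set
\[
E=\min_eG(e),\qquad E_{1/2}=\min_eG_{1/2}(e).
\]
By (\ref{eq:g}), both minima over simple events exist, and
$E_{1/2}\le E\le2E_{1/2}$. The Bhattacharyya exponent $E_{1/2}$ is the one
given by the full product trellis with $\rho=1/2$. The next lemma, proved
in the Appendix by standard union and genie arguments
\cite{forney,forneylb}, identifies $E$.

\begin{lemma}\label{lem:ber}
For $c>0$ and $0<E'\le E$,
\begin{equation}\label{eq:ub}
P_b\le(2I)^{E'/\beta}\exp(-c^2E').
\end{equation}
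For every simple event $e$, with $N_e=I+T+1$,
\begin{equation}\label{eq:lb}
P_b\ge(8\pi R)^{-N_e/2}
\exp\Big(-\big(c\sqrt{G(e)}+\sqrt{N_e}\big)^2\Big).
\end{equation}
In particular, $\lim_{c\to\infty}c^{-2}\ln(1/P_b)=E$.
\end{lemma}

A BER bound with exponent $E/K$ is thus loose by $10\log_{10}K$~dB at high
SNR.

We use a single $\rho$ along the event. In \cite{krs} the parameter is
optimized separately on each branch, which does not give a valid bound in
general. For example, take two branches with $\Delta_k=1$ and variance
pairs $(1,9)$ and $(9,1)$. The exponent of this binary test is $1/20$,
whereas separate optimization gives $1/16$. The lower bounds below cover
both choices.

\subsection{State Diagrams}

The next definition describes what can be obtained from the product
trellis by merging and pruning.

\begin{definition}
A \emph{diagram} is a finite directed graph with a start node assigned to
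each trellis state. Each branch has a cost $g\ge0$ and a label in
$\{0,1\}^2$, and the branches leaving a node have distinct labels. Every
simple event must trace a path, starting at the node assigned to $S_{-1}$
and following the labels $(a_k,\hat a_k)$, $0\le k\le T$.

The diagram is \emph{admissible} if $g\le\sup_\rho g_\rho(k)$ whenever a
simple event uses a branch of cost $g$ at time $k$. Its \emph{distance} is
the least total cost of a path traced by a simple event.
\end{definition}

A flowgraph bound gives a branch of cost $g$ a weight with exponential
factor $\exp(-c^2g)$. Its exponent is therefore at most the distance of
its diagram. Admissibility says that a merged branch accounts for the
worst case among the branches it replaces. Pruned paths are sent to an
absorbing node whose loops have cost zero. The product trellis is
admissible. So is the error state diagram of a linear signal with worst
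case variances.

\section{Upper bound on the size of the diagram}\label{sec:upper}

Let $\D_t$ be the set of binary words of length $t$ with no $\nu-1$
consecutive zeros. Let $\lambda$ be the positive root of
\[
\lambda^{\nu-1}=\lambda^{\nu-2}+\dots+\lambda+1 .
\]
We have $|\D_t|=2^t$ for $t<\nu-1$, and
$|\D_t|=\sum_{i=1}^{\nu-1}|\D_{t-i}|$ otherwise. By induction,
\begin{equation}\label{eq:count}
\lambda^t\le|\D_t|\le2^\nu\lambda^t .
\end{equation}
Thus $\log_2\lambda$ is the capacity $C(0,\nu-2)$ \cite{immink}, and
$M^\gamma=(2\lambda)^I$.

Before its end, a simple event can contain runs of $\nu-1$ agreements. We
show that all but a bounded number of these runs can be avoided at little
cost. Call $k\in[1,T-1]$ an \emph{escape} if the sequences agree at the
$\nu-1$ preceding times. They must then differ at time $k$. Let
$\kappa=4\dmax^2/\dmin^2$.

\begin{lemma}\label{lem:escape}
Suppose that an initial part $\pi$ of a simple event contains at least
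$r\ge1$ escapes. Then some simple event $e'$ with fewer than $r$ escapes
satisfies, for all $\rho$,
\[
G_\rho(e')\le G_\rho(\pi)+\frac{\kappa}{r}\,G_{1/2}(\pi).
\]
\end{lemma}

\begin{IEEEproof}
Among the first $r$ escapes, choose $k$ with
$g_{1/2}(k)\le G_{1/2}(\pi)/r$. For $\alpha\in\{0,1\}$, let $s^{(\alpha)}$
and $\hat s^{(\alpha)}$ be the two variances at time $k$ when both $a_k$
and $\hat a_k$ are replaced by $\alpha$. These four numbers include $s_k$
and $\hat s_k$. Hence, for some $\alpha$,
\[
s^{(\alpha)}+\hat s^{(\alpha)}\ge(s_k+\hat s_k)/2 .
\]
This replacement completes $\nu$ agreements, and so yields a simple event
$e'$ ending at time $k$. By (\ref{eq:g}), the cost of its last branch is
at most
\[
\frac{\dmax^2}{s_k+\hat s_k}\le\kappa\,g_{1/2}(k)
\]
for every $\rho$. Its other branches belong to $\pi$.
\end{IEEEproof}

\begin{theorem}\label{th:upper}
Fix $\nu\ge2$, a one-to-one $m$, and $\epsilon>0$. For every variance
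table the following hold.
\begin{enumerate}
\item[(a)] There is an admissible diagram with $M^\gamma I^{O(1)}$ nodes
and distance at least $E_{1/2}/(1+\epsilon)$. It gives a flowgraph bound
on $P_b$ whose exponent is at least $E_{1/2}/(1+\epsilon)$.
\item[(b)] A number $E'$ with $E/(1+\epsilon)\le E'\le E$ can be computed
in time $M^\gamma(IR)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Take $r=\lceil\kappa/\epsilon\rceil$. The start nodes are the triples
$(S,S,0)$. The inner nodes are the triples $(S_k,\hat S_k,j)$ that occur
at a time $k<T$ of a simple event with $j<r$ escapes so far. A path moves
to an absorbing node when the event ends or makes its $r$th escape. Since
$I\ge\nu$, the current node and the next pair of bits determine the next
node and the cost $g_{1/2}(k)$, which we assign to the branch. The diagram
is admissible.

To count the nodes, consider the word $S_k\oplus\hat S_k$. Apart from its
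leading zeros, all its runs of zeros have length at most $\nu-1$. At most
$r$ of them have that length, since each one is either followed by an
escape or ends the word. Change the leading zeros to ones, and do the same
to the first zero of each of these runs. The result lies in $\D_I$. The
original word is recovered from the number of leading zeros and at most
$r$ positions. There are therefore at most
\[
1+rM(I+1)^{r+1}|\D_I|=M^\gamma I^{O(1)}
\]
nodes.

Let $\pi$ be a path from a start node up to its first arrival at the
absorbing node. It is either a simple event or has $r$ escapes. By
Lemma~\ref{lem:escape}, in both cases
\begin{equation}\label{eq:dist}
G_{1/2}(\pi)\ge E_{1/2}/(1+\kappa/r)\ge E_{1/2}/(1+\epsilon).
\end{equation}

Give each branch the weight
$\frac12Z^{a_k\oplus\hat a_k}\exp(-c^2g_{1/2}(k))$. Let $\mathcal T(Z)$ be
the sum over all such paths $\pi$ of the product of their weights, and put
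$q=\exp(-c^2\beta)$. Every error event of the full trellis begins with
exactly one $\pi$. Each later bit error occurs within $I$ steps of the
previous one, and contributes a factor at most $q$ to (\ref{eq:pep}).
For $Iq<1$, the union bound therefore gives
\begin{equation}\label{eq:flow}
P_b\le\frac1M\,\frac{d}{dZ}
\left[\frac{\mathcal T(Z)}{1-IqZ}\right]_{Z=1}.
\end{equation}
There are at most $M4^t$ paths with $t$ branches. Each has cost at least
$\beta t$ and satisfies (\ref{eq:dist}). Hence the series in
(\ref{eq:flow}) converges for large $c$, and its exponent is at least
$E_{1/2}/(1+\epsilon)$.

(b) We use the rounding method for multiobjective shortest paths
\cite{warburton}. We may take the values of $m$ to be rational, since a
fixed rational approximation changes every $\Delta_k^2$ by a factor as
close to $1$ as we wish. Choose $r$ and an even integer $H>3$ with
$1+\kappa/r\le(1+\epsilon)(1-3/H)$.

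On each branch, round the numbers $g_{i/H}(k)$, $1\le i<H$, down to
multiples of $\beta/H$. Let $\tilde G(e)$ be the largest of the $H-1$
rounded sums along $e$. Moving $\rho$ towards $1/2$, to the nearest
multiple of $1/H$, multiplies each of $\rho$ and $1-\rho$ by at least
$1-2/H$. It therefore multiplies $g_\rho(k)$ by at least $1-2/H$. The
total loss from rounding the costs is at most $(T+1)\beta/H\le G(e)/H$.
Thus
\[
(1-3/H)\,G(e)\le\tilde G(e)\le G(e).
\]
Let $\tilde E$ be the minimum of $\tilde G$ over the simple events with
fewer than $r$ escapes. Applying Lemma~\ref{lem:escape} to a minimizer of
$G$, if it has $r$ or more escapes, gives
\[
(1-3/H)E\le\tilde E\le(1+\kappa/r)E .
\]
So $E'=\tilde E/(1+\kappa/r)$ has the required accuracy.

A single bit error shows that $\tilde E\le U:=(\nu+1)\dmax^2/4$. Attach to
each node of the diagram in (a) the vector of $H-1$ rounded partial sums,
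and discard vectors with an entry above $U$. There are at most
$(UH/\beta+1)^{H-1}=O(R^{H-1})$ vectors. A breadth first search of this
enlarged graph finds $\tilde E$ in the stated time.
\end{IEEEproof}

Substituting the output of (b) into (\ref{eq:ub}) gives an explicit BER
bound whose exponent is within a factor $1+\epsilon$ of the true one.

\section{Lower bounds}\label{sec:lower}

In this section $\nu\ge3$. We use two variances, $1$ and $R$. A branch is
then cheap as soon as one of its two windows has variance $R$. We arrange
that two sequences can keep all their branches cheap only by taking turns,
and only by following prescribed patterns. Each pattern carries an index
that fills almost the whole window. At certain times, the pair must pass a
test that depends on both indices. As in \cite{wehar,drabik}, the tests
check that two vectors are orthogonal. The main task is to exclude every
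cheap event that avoids the tests.

\subsection{A Family of Variance Tables}

Let $\ell\ge\max(\nu,17)$ and $1\le d\le\ell^4$, so that $d+2\le2^\ell$.
A \emph{payload} $u=(u^1,\dots,u^\ell)$ consists of $\ell$ fields of
$\ell$ bits each. A \emph{tag} $\tau$ consists of $\ell$ bits. For
$-1\le j\le d$, let $\langle j\rangle$ be the $\ell$-bit representation of
$j+1$. Define the \emph{frame}
\begin{align*}
F_j^0(u,\tau)={}&0\,1^{\ell+3}\,0\;\langle j\rangle\;01\;
u^1\,01\cdots u^\ell\,01\\
&\tau_1\,01\cdots\tau_\ell\,01\;01 .
\end{align*}
Its length $P=\ell^2+7\ell+9$ is odd. Its first $h=2\ell+5$ bits form the
\emph{header}. Bits outside the payload and the tag are called
\emph{fixed}. The frame $F_j^1(u,\tau)$ is obtained by complementing all
the fixed bits. We set
\[
I=P+h+2=\ell^2+9\ell+16,\qquad R=I^4 .
\]

Let $\D=(\D_\ell)^\ell$, viewed as a set of payloads. The
\emph{templates} of side $0$ and side $1$ are, respectively,
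\begin{align*}
A(u,\tau)&=W(u)\,F_1^0(u,\tau)\cdots F_d^0(u,\tau)\,0^\nu,\\
B(u,v,\tau)&=W(u)\,F_1^1(v,\tau)\cdots F_d^1(v,\tau)\,0^\nu,
\end{align*}
where $W(u)=F_{-1}^0(u,0)F_0^0(u,0)$ and $u\oplus v\in\D$. Positions in a
template run from $-2P$ to $dP+\nu-1$, and frame $j$ starts at $(j-1)P$.
Every payload field and every tag bit lies between fixed bits. This gives
the following fact.

\begin{itemize}
\item[(F1)] $A(u,\tau)$ and $B(u,v,\tau')$ agree at negative positions.
In $[0,dP-1]$ they differ at every fixed position, and never agree $\nu-1$
times in a row.
\end{itemize}

Suppose that vectors $X(u,\tau),Y(v,\tau)\in\{0,1\}^d$ are given for all
payloads and tags. We declare certain positions $t\ge0$ of each template
to be \emph{loud}.
\begin{itemize}
\item The position $t=jP-1$, for $1\le j\le d$, is \emph{test $j$}. It is
loud in $A(u,\tau)$ exactly when $X_j(u,\tau)=0$. It is loud in
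$B(u,v,\tau)$ exactly when $Y_j(v,\tau)=0$.
\item Any other position $t\ge0$ is loud in a template of side $\theta$
exactly when $(t\bmod P)$ has parity $\theta$.
\end{itemize}
The residues just before and after a test are $P-2$, which is odd, and
$0$. Consequently:

\begin{itemize}
\item[(F2)] For either side, any three consecutive positions include one
that is loud in no template of that side. If two consecutive positions of
a template are loud, one of them is a test.
\end{itemize}

A window is \emph{loud} if it occurs in some template and ends there at a
loud position. Note that $I\le2P$, so a full window ends at each position
$t\ge0$. The table assigns variance $R$ to loud windows and variance $1$
to all others.

\begin{lemma}\label{lem:parse}
Suppose that a word of length at least $I-2$ occurs in templates $x$ and
$x'$, ending at positions $t$ and $t'$. Then:
\begin{enumerate}
\item[(a)] $t=t'$;
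\item[(b)] if $t\ge0$, then $x$ and $x'$ have the same side;
\item[(c)] the word that follows $x$ up to position $t$, and $x'$
afterwards, is a template.
\end{enumerate}
Moreover, a window of a template is loud if and only if it ends at a loud
position of that template.
\end{lemma}

\begin{IEEEproof}
Since $I-2=P+h$, the word contains a complete header of $x$. Every
counter $\langle j\rangle$, payload field and tag bit has two unequal
fixed bits on each side. Hence a run of $\ell+3$ equal bits occurs in a
template only at the designated place in a header. The symbol of that run
shows whether the fixed bits are complemented, and the counter then gives
the frame number. This proves (a).

If $t\ge0$, the word covers the first position of a frame $j\ge1$. The bit
there equals the side, which proves (b).

For (c), the templates are exactly the words that obey the following
rules.
\begin{enumerate}
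\item[1)] Frames $-1$ and $0$ have the fixed bits of side $0$ and zero
tags. The last $\nu$ bits of the word are zero.
\item[2)] In each frame $j\ge1$, the fixed bits are those of the side
given by its first bit. For $j\ge2$, this bit equals the one $P$ positions
earlier.
\item[3)] Each payload bit in frames $0,2,\dots,d$, and each tag bit in
frames $2,\dots,d$, equals the bit $P$ positions earlier.
\item[4)] If the bit at position $0$ is $0$, each payload bit of frame $1$
equals the bit $P$ positions earlier. If it is $1$, no $\nu-1$ consecutive
bits of a payload field of frame $1$ all do so.
\end{enumerate}
These rules are a conjunction of constraints, each involving positions in
an interval of length at most $P+\nu-1\le I-2$. On any such interval, the
spliced word coincides with $x$ or with $x'$. So it obeys every
constraint.

Finally, by (a) and (b), a window determines its position and, if that
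position is nonnegative, its side. A window ending at a test contains the
whole preceding frame, and so determines the payload and tag that decide
loudness.
\end{IEEEproof}

Given access to $X$ and $Y$, the table can be written down in time
$MI^{O(1)}$. For each window, try both sides and all end positions, and
read off the bits of $u$, $v$ and $\tau$ that the window displays. Set the
missing tag bits to zero. Fill in the missing payload bits so that
$u_i\ne v_i$ whenever one of the two is missing. The set $\D$ is closed
under changing zeros to ones. Hence this produces a template containing
the window at that position whenever one exists.

\subsection{Masked Events}

A time $k$ of a simple event is \emph{masked} if at least one of the
windows $a_{k-I}^k$ and $\hat a_{k-I}^k$ is loud. By (\ref{eq:g}),
\begin{equation}\label{eq:mask}
\begin{aligned}
\sup_\rho g_\rho(k)&\le\dmax^2/(2R)&&\text{if $k$ is masked},\\
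g_{1/2}(k)&\ge\dmin^2/8&&\text{otherwise}.
\end{aligned}
\end{equation}

By (F1), the templates $A(u,\tau)$ and $B(u,v,\tau')$ form a simple event
with $T+1=dP+\nu\le I^3$. We call it a \emph{template event}. Its unmasked
times are exactly the tests $j$ with $X_j(u,\tau)=Y_j(v,\tau')=1$. In
particular, it is masked throughout if the two vectors are orthogonal. The
next lemma provides the converse for arbitrary events.

\begin{lemma}\label{lem:sound}
If some simple event is masked at all times in $[0,T]$, then
$X(u,\tau)$ and $Y(v,\tau')$ are orthogonal for some $u,v,\tau,\tau'$ with
$u\oplus v\in\D$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: both sequences follow templates.} Suppose that a sequence
has loud windows at times $k_1<\dots<k_i$, with gaps at most $3$.
Successive windows overlap in at least $I-2$ bits. By repeated use of
Lemma~\ref{lem:parse}(c), the sequence coincides on $[k_1-I,k_i]$ with a
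shift of a single template. By (F2), no sequence can therefore have loud
windows at three consecutive times.

Since all times are masked, each of $a$ and $\hat a$ has a loud window
among any three consecutive times in $[0,T]$. The first loud time of each
is at most $2$, and the gaps are at most $3$. Their last loud times $l$
and $\hat l$ are at least $T-2$. So there are templates $x,\hat x$ and
shifts $p,\hat p$ such that
\[
a_k=x_{k+p}\ \text{ on }[2-I,l],\qquad
\hat a_k=\hat x_{k+\hat p}\ \text{ on }[2-I,\hat l\,].
\]

\emph{Step 2: the event starts at position $0$.} The sequences agree on
$[2-I,-1]$, which has length $I-2$. Lemma~\ref{lem:parse}(a) gives
$p=\hat p$. By the last assertion of that lemma, every position in
$[p,p+T]$ is loud in $x$ or in $\hat x$. Hence $p\ge0$, and by (F2) the two
templates have different sides. Their common word ends at position $p-1$,
so Lemma~\ref{lem:parse}(b) forces $p=0$.

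The templates thus agree on frame $0$. After exchanging the sequences if
necessary, we have $x=A(u,\tau)$ and $\hat x=B(u,v,\tau')$ with the same
$u$.

\emph{Step 3: the event does not end early.} Recall that $a$ and $\hat a$
agree on $[T-\nu+1,T]$, and that $T-\nu+1\ge1$.

Suppose first that $\min(l,\hat l)=T-2$. Then the other sequence is loud
at both $T-1$ and $T$. By (F2), one of these positions is a test, so $T-2$
is one of the last three positions of a frame $j\ge1$. This position is
fixed, and (F1) gives
\[
a_{T-2}=x_{T-2}\ne\hat x_{T-2}=\hat a_{T-2}.
\]
Since $\nu\ge3$, this is a contradiction.

Therefore $\min(l,\hat l)\ge T-1$. The templates then agree at the $\nu-1$
positions of $[T-\nu+1,T-1]$, and (F1) implies $T-1\ge dP$. So all $d$
tests lie in $[0,T]$. Each is loud in $x$ or in $\hat x$, which is the
required orthogonality.
\end{IEEEproof}

Together with (\ref{eq:mask}) and $R=I^4$, this gives a gap:
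\begin{equation}\label{eq:gap}
\begin{aligned}
E&\le\dmax^2/(2I)&&\text{if such an orthogonal pair exists},\\
E&\ge\dmin^2/8&&\text{otherwise}.
\end{aligned}
\end{equation}

\subsection{Size of a Diagram}

We first choose the vectors so that a diagram has to remember both
payloads. The choice is a version of the index function from one-way
communication complexity.

\begin{theorem}\label{th:size}
Fix $\nu\ge3$, a one-to-one $m$, and $K\ge1$. For every sufficiently large
$I$ there is a table with values in $\{1,R\}$, where $R\le I^4$, for which
every admissible diagram of distance at least $E/K$ has at least
$M^\gamma2^{-O(\sqrt I)}$ nodes.
\end{theorem}

\begin{IEEEproof}
It is enough to treat $I=\ell^2+9\ell+16$. Consecutive values of this form
differ by $O(\sqrt I)$, and a table can be given a longer memory by
ignoring the oldest bits.

Take $d=4$. Fix a map from the tags onto the pairs $(i,\alpha)$, where
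$1\le i\le\ell^2$ and $\alpha\in\{0,1\}$. If $\tau$ encodes $(i,\alpha)$,
let $\phi(u,\tau)$ be $1$ when $u_i=\alpha$, and $0$ otherwise. With
$\phi=\phi(u,\tau)$ and $\psi=\phi(v,\tau')$, put
\begin{align*}
X(u,\tau)&=(\phi,\ \phi,\ 1-\phi,\ 1-\phi),\\
Y(v,\tau')&=(\psi,\ 1-\psi,\ \psi,\ 1-\psi).
\end{align*}
These vectors always have exactly one common coordinate equal to $1$. It
is the first coordinate exactly when $\phi=\psi=1$. So $E\ge\dmin^2/8$ by
(\ref{eq:gap}), and each template event has exactly one unmasked time.

Consider an admissible diagram of distance at least $E/K$. For
$u\oplus v\in\D$, let $V(u,v)$ be the node that a template event with
payloads $u,v$ reaches just before it reads the first tag bit of
frame~$1$. This node does not depend on the tags. We claim that $V$ is
one-to-one.

Suppose that $V(u,v)=V(u',v')$, and that $(u_i,v_i)\ne(u'_i,v'_i)$ for
some $i$. Let $\tau$ encode $(i,u_i)$ and let $\tau'$ encode $(i,v_i)$.
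Let $e$ and $e'$ be the template events with these tags and with payloads
$(u,v)$ and $(u',v')$, respectively. From their common node to the end of
frame $1$, the two events read the same bits. They therefore use the same
branch at test $1$.

Test $1$ is the only unmasked time of $e$, and it is masked in $e'$. By
admissibility and (\ref{eq:mask}), every branch on the path of $e$ then
costs at most $\dmax^2/(2R)$. The distance of the diagram is at most
$\dmax^2/(2I)$, which is less than $E/K$ for large $I$. This contradiction
proves the claim.

By (\ref{eq:count}), the diagram has at least
$2^{\ell^2}|\D|\ge(2\lambda)^{\ell^2}$ nodes. Finally,
$\ell^2=I-O(\sqrt I)$.
\end{IEEEproof}

\subsection{Running Time}

Theorem~\ref{th:size} leaves open the possibility of a faster method that
does not use an admissible diagram. SETH states that for every $\eta>0$
there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time
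$O(2^{(1-\eta)n})$. We use only the following known consequence
\cite{williams,ipz}.

\emph{Orthogonal Vectors.} For no $\delta>0$ can one decide, in time
$O(N^{2-\delta})$, whether two lists of $N$ binary vectors of dimension
$\lceil\log_2N\rceil^2$ contain an orthogonal pair with one vector from
each list.

\begin{theorem}\label{th:time}
Fix $\nu\ge3$, a one-to-one $m$, $K\ge1$ and $\delta>0$. Assume SETH. No
algorithm with running time $O(M^{\gamma-\delta})$ outputs a number
between $E/K$ and $KE$ for every table with values in $\{1,I^4\}$. The
same holds with $E$ replaced by $\ln(1/P_b)$ at $c^2=I^5$.
\end{theorem}

\begin{IEEEproof}
Suppose that such an algorithm exists. We may assume
$\delta\le\gamma-1$. Given two lists of $N$ vectors, with $N$ large, take
the least $\ell$ with $2^{\ell^2}\ge N$. Repeat vectors and append zero
coordinates to obtain lists $(X_u)$ and $(Y_v)$, indexed by the payloads,
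of dimension $d=\ell^4$. Both $2^{\ell^2}$ and $M$ are $N^{1+o(1)}$.

One table examines only the pairs with $u\oplus v\in\D$, so we cover all
differences by translates of $\D$. By averaging, some translate of
$\D_\ell$ covers at least a fraction $|\D_\ell|/2^\ell$ of any given
subset of $\{0,1\}^\ell$. Choose translates greedily. After
$\lceil\ell\,2^\ell/|\D_\ell|\rceil$ steps, at most $2^\ell e^{-\ell}<1$
points are uncovered. In time $2^{O(\ell)}$ we thus find a set
$\mathcal C$ with
\[
\mathcal C\oplus\D_\ell=\{0,1\}^\ell,\qquad
|\mathcal C|\le(\ell+1)(2/\lambda)^\ell .
\]
Then $\mathcal C^\ell\oplus\D$ is the set of all payloads, and
$|\mathcal C^\ell|\le N^{2-\gamma+o(1)}$.

For each $\zeta\in\mathcal C^\ell$, build the table for
\[
X(u,\tau)=X_u,\qquad Y(v,\tau)=Y_{v\oplus\zeta}.
\]
The lists contain an orthogonal pair if and only if the first case of
(\ref{eq:gap}) holds for at least one $\zeta$. For large $I$, an
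approximation within a factor $K$ separates the two cases. The total time
is
\[
N^{2-\gamma+o(1)}\big(MI^{O(1)}+O(M^{\gamma-\delta})\big)
=N^{2-\delta+o(1)},
\]
which contradicts the statement on Orthogonal Vectors.

Now let $c^2=I^5$. In the first case of (\ref{eq:gap}), apply
(\ref{eq:lb}) to a template event that is masked throughout. It has
$N_e\le2I^3$ and $G(e)=O(1/I)$, so $\ln(1/P_b)=O(I^4)$. In the second
case, (\ref{eq:ub}) with $E'=\dmin^2/8$ gives
\[
\ln(1/P_b)\ge I^5\dmin^2/8-I^4\ln(2I).
\]
These cases are again separated by an unbounded factor, so the same
reduction applies.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

The exponent depends on the signal only through its memory. Its first
values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$\nu$&2&3&4&5&6&7\\\hline
$\gamma$&1&1.694&1.879&1.947&1.975&1.988
\end{tabular}
\end{center}
For $\nu=2$, Theorem~\ref{th:upper} gives a diagram of nearly linear size.
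For $\nu=3$, $\lambda$ is the golden ratio. This is the case, for almost
all parameter values, of a two tap signal with a second order noise
filter. The exponent $1.694$ already exceeds $\log_23\approx1.585$, the
exponent of the error state diagram for a linear channel of memory $I$ in
white noise.

The simulations in \cite{krs} use the signal $2a_k+a_{k-1}$. Consider its
longer versions
\[
y(a_{k-\nu}^k)=\sum_{i=0}^{\nu}2^{\nu-i}a_{k-i},\qquad L=0 .
\]
These signals are one-to-one, and $M$ is exactly the state count of
\cite{krs}. Since $\lambda\to2$ as $\nu\to\infty$,
Theorems~\ref{th:size} and~\ref{th:time} have the following consequence.

\begin{corollary}
Fix $\delta>0$ and $K\ge1$. Over the class of channels in \cite{krs},
admissible diagrams with $O(M^{2-\delta})$ nodes cannot always attain
distance $E/K$. Under SETH, $E$ cannot be approximated within a factor $K$
in time $O(M^{2-\delta})$. Both statements hold already for linear
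signals, $L=0$, and two variances with ratio at most $(\log_2M)^4$.
\end{corollary}

Some growth of the variance ratio is necessary for Theorem~\ref{th:time}.
If $R$ and $m$ are fixed, a minimizing event has at most $U/\beta=O(1)$
branches, and only $O(M)$ events need to be examined.

\section{Conclusions and future work}\label{sec:conclusions}

For a fixed whitened signal with distinct levels and memory $\nu\ge3$, the
product trellis can be reduced to $M^{\gamma+o(1)}$ nodes with an
arbitrarily small loss in exponent, where $\gamma=1+C(0,\nu-2)$. In the
worst case over variance tables, an admissible diagram with a smaller
power of $M$ loses an unbounded number of decibels. Under SETH, so does
any algorithm whose running time is a smaller power of $M$.

These results are asymptotic in $I$, and the lower order factors in the
proofs are large. They do not cover signals with repeated levels, such as
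the partial response target $1-D^2$. For such signals a branch can have
zero cost in the middle of an event, and we do not know the exponent. We
also do not know whether the power of $R$ in the running time of
Theorem~\ref{th:upper}(b) can be removed.

\appendix

We prove (\ref{eq:pep}) and Lemma~\ref{lem:ber}. Let $f_k$ and $\hat f_k$
be the Gaussian densities of the $k$th whitened sample under $a$ and
$\hat a$. Completing the square, as in \cite{krs}, gives
\[
\int f_k^{1-\rho}\hat f_k^{\rho}
=\left(\frac{s_k^{\rho}\,\hat s_k^{1-\rho}}
{\rho s_k+(1-\rho)\hat s_k}\right)^{1/2}\exp(-c^2g_\rho(k)).
\]
The first factor is at most $1$, by the inequality of arithmetic and
geometric means. The whitened samples are independent given the bits.
Markov's inequality, applied to the $\rho$th power of the likelihood
ratio, now gives (\ref{eq:pep}).

\emph{Proof of (\ref{eq:ub}).} Consider an error event of the full trellis
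with $\omega$ bit errors. It begins with a simple event, so its PEP is at
most $\exp(-c^2E')$. Each bit error has $\Delta_k\ne0$, so its PEP is also
at most $\exp(-c^2\beta\omega)$. Successive errors are at most $I$ steps
apart, so there are at most $I^{\omega-1}$ error patterns of weight
$\omega$.

Let $\theta=\ln(2I)/(c^2\beta)$. If $\theta\ge1$, then (\ref{eq:ub}) is
trivial. Otherwise, take the geometric mean of the two estimates with
weights $1-\theta$ and $\theta$. The union bound gives
\[
P_b\le\exp(-(1-\theta)c^2E')
\sum_{\omega\ge1}\omega I^{\omega-1}(2I)^{-\omega}.
\]
The sum equals $2/I\le1$, and $\exp(\theta c^2E')=(2I)^{E'/\beta}$.

\emph{Proof of (\ref{eq:lb}).} Place $e$ in the interior of a block, and
fix the bits outside $[-I,T]$. The two sequences of $e$ give different
distributions only to the $N_e$ whitened samples at times $[0,T+I]$. Let
$f$ and $\hat f$ be the two joint densities of these samples. Each of the
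two bit patterns on $[-I,T]$ has probability $2^{-N_e}$. Conditionally on
the other bits, any detector therefore errs in bit $0$ with probability at
least
\begin{equation}\label{eq:genie}
2^{-N_e}\int\min(f,\hat f).
\end{equation}

For $\xi\in\mathbb R^{N_e}$, put
\[
Q(\xi)=\sum_{k=0}^{T+I}\frac{(\xi_k-m(a_{k-\nu}^k))^2}{2s_k},
\]
and define $\hat Q$ in the same way from $\hat a$. Minimizing one
coordinate at a time shows that
$\min_\xi[(1-\rho)Q(\xi)+\rho\hat Q(\xi)]=G_\rho(e)$ for $0<\rho<1$. At
$\rho=0$ and $\rho=1$ the minimum is $0$. The bracket is convex in $\xi$
and affine in $\rho\in[0,1]$, and $Q$ and $\hat Q$ are coercive. By the
minimax theorem, there is a point $\xi^*$ with
$\max(Q(\xi^*),\hat Q(\xi^*))=G(e)$.

All variances lie in $[1,R]$. By the triangle inequality, both $f$ and
$\hat f$ are at least
\[
(2\pi R)^{-N_e/2}\exp\Big(-\big(c\sqrt{G(e)}+\sqrt{N_e}\big)^2\Big)
\]
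on the unit cube centered at $c\,\xi^*$. Substituting in (\ref{eq:genie})
bounds the error probability of every bit outside a bounded neighborhood
of the ends of the block, which proves (\ref{eq:lb}). Taking $E'=E$ and an
event with $G(e)=E$ gives the limit in Lemma~\ref{lem:ber}.

\end{document}
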